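# PairSelect: Optimal Meritocratic Fairness in Linear Bandits by Pairwise Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meritocratically fair bandit algorithm never favors a worse candidate over a better one, even while it is still learning. For linear rewards, the regret that this requirement forces has been unknown since the notion was introduced in 2016. We determine it up to logarithmic factors. Our algorithm certifies orders pair by pair, partitions the candidates along those orders, and randomizes only inside the block that straddles the cutoff. When it selects $m$ of $k$ candidates with $d$ features for $T$ rounds, its regret is $\tilde O((k-m)\sqrt{dmT})$. This improves the previous $\tilde O(dkm\sqrt T)$, and we prove a matching lower bound. If the candidates may depend on past rewards, the optimal regret is larger by a factor of $\sqrt d$, already for $k=2$. For convex candidate sets with gap $\Delta$, the two optimal rates are $d^3/\Delta^2$ and $d^4/\Delta^2$.

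## 1 Introduction

Lenders and employers learn about applicants by selecting some of them and observing the results. Standard bandit algorithms speed this up by favoring applicants they know little about, at the expense of better qualified ones. Joseph et al. [9] proposed *meritocratic fairness* to exclude such behavior: with high probability, in every round, a better candidate must be at least as likely to be selected as a worse one.

The cost of this guarantee is not known even for linear rewards. Joseph et al. [10] give fair algorithms for three problems: filling a quota, selecting any number of candidates, and selecting a point of a convex set. The first two come without lower bounds. For the third, the upper bound scales as $\Delta^{-2}$ in the gap and the lower bound as $\Delta^{-1}$. To our knowledge, none of these gaps has been closed, and neither has the gap for the original linear model of [9], in which each group has its own parameter.

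The difficulty is that equal treatment is transitive. Two candidates whose order is unknown must have equal chances, so a long chain of close calls can tie the best candidate to the worst. The learner also cannot spend extra samples on the links that hold the chain together.

We approach the problem through PairRank, the online ranking algorithm of Jia et al. [8]. PairRank attaches confidence bounds to pairs of items, shuffles the connected components of the uncertain pairs, and trains on disjoint pairs. Shuffling within components, introduced there as a way to explore, is exactly what fairness demands. Our algorithm, PairSelect, applies this partition recursively with separate data at each level. We show that the regret of shuffling a block is controlled by the information in the disjoint pairs drawn from its parent block. Because only differences are estimated, the algorithm also tolerates an unknown shift common to all rewards in a round.

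Table 1 lists the resulting rates. Each is matched by a lower bound.

| Problem | Previous upper bound | Minimax regret, oblivious | Minimax regret, adaptive |
|---|---|---|---|
| Quota ($m$ of $k$) | $dkm\sqrt T$ [10] | $(k-m)\sqrt{dmT}$ | $(k-m)\,d\sqrt{mT}$ |
| Free size | $dk^2\sqrt T$ [10] | $k^{3/2}\sqrt{dT}$ | $k^{3/2}d\sqrt T$ |
| Convex pool | $\lambda^{-2}\Delta^{-2}$ [10] | $d^3/\Delta^2$ | $d^4/\Delta^2$ |
| One parameter per group | $dk^{3/2}\sqrt T$ [12] | $k^{3/2}\sqrt{dT}$ | not treated |

*Table 1: Regret of fair learners for $d\ge2$, up to logarithmic factors. The four rows are capped at the trivial bounds $\min\{m,k-m\}T$, $kT$, $T$ and $T$. The quantity $\lambda$ is the least eigenvalue of the second moment matrix of a pool, and can be arbitrarily small.*

## 2 Related Work

The earlier work falls into two lines. The first studies meritocratic fairness. Joseph et al. [9] chain overlapping confidence intervals. Without features, they obtain regret $\tilde O(\sqrt{k^3T})$ and show that $\Omega(k^3)$ rounds of constant regret are unavoidable. Their staircase of means is the ancestor of our finite hard instances. The linear bounds in Table 1 come from [10] and from the group-by-group chaining of Kannan et al. [12]. The observation that fairness forces uniform play on a convex set is from [10]. Zhang and Wang [19] prove a tight $\Theta(\log^2T)$ rate for i.i.d. contexts under margin and eigenvalue conditions, which we do not assume. Gillen et al. [5] and Grazzi et al. [6] study other fairness notions in linear bandits.

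The second line ranks items by refining a partition. TopRank [15] shuffles blocks built from pairwise tests. RecurRank [16] splits blocks recursively for a fixed set of items with features. PairRank [8] forms blocks afresh for each query from a shared model, which is what changing pools require. These papers do not consider meritocratic fairness.

Several tools are borrowed to connect the two lines. Separating data into levels to preserve independence is due to Auer [2] and Chu et al. [3]. Canceling a common bias by randomization appears in [7, 13, 18]. Lattimore [14] showed, in continuous time, that the confidence bounds of [1] for adaptively chosen covariates cannot be improved in general. Our adaptive lower bounds are in that spirit, but concern the regret of every fair learner.

## 3 Method

We state the four problems, describe PairSelect, and bound its regret. The appendix contains complete proofs.

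### 3.1 Problem Formulation

An unknown $\theta\in\mathbb R^d$ satisfies $\|\theta\|\le Q$, where $Q=1$ unless stated otherwise. In round $t=1,\dots,T$, the learner sees a pool of candidates with features in the unit ball. A candidate with features $x$ has *merit* $c_t+x^\top\theta$. The shift $c_t$ is unknown, and [10] is the case $c_t=0$.

Each candidate has a reward in $[-1,1]$ whose mean is its merit. Given the past, the rewards in a round are independent of each other and of the learner's current coins. The learner announces a distribution over selections, computed from the pool, its observations and its past coins. It samples from this distribution and observes the rewards of the selected candidates.

An *oblivious* environment fixes all pools, shifts and reward distributions in advance. An *adaptive* environment may choose them using $\theta$ and the earlier pools, selections and rewards.

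We consider four problems.

- **Quota.** Select exactly $m$ of $k$ candidates, where $1\le m<k$. We write $\bar m=\min\{m,k-m\}$.
- **Free size.** Select any subset of $k\ge2$ candidates. Here $c_t=0$.
- **Convex pool.** Select one point of a compact convex set with nonempty interior. An environment has *gap at least* $\Delta>0$ if, in every round, one extreme point beats all other extreme points by at least $\Delta$ in merit.
- **Groups.** Select one of $k\ge2$ candidates, where candidate $i$ has its own parameter $\theta_i$ in the unit ball.

In a finite pool, let $\mu_i$ be the merit of candidate $i$, let $\pi_i$ be its probability of selection, and let $x_{ij}=x_i-x_j$.

**Definition 1 (Meritocratic Fairness [9, 10]).** An announcement is *fair* if $\mu_i\ge\mu_j$ implies $\pi_i\ge\pi_j$. On a convex pool, the learner announces a mass function and a density, of total mass one, and each must satisfy this implication. A learner is *$\delta$-fair* against a class of environments if, in each of them, all $T$ announcements are fair with probability at least $1-\delta$.

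Fairness is required whatever the gap. Let $r_t$ be the largest total merit of a feasible selection in round $t$, minus the mean total merit under the announcement. The regret is
$$R_T=\mathbb E\sum_{t=1}^T r_t .$$

### 3.2 Online Pairwise Selection

We describe the algorithm for quotas and then adapt it to convex pools. The other two problems reduce to quotas.

#### 3.2.1 Pairwise Estimation

Suppose that $s$ places are to be filled from a set $B$, where $1\le s<|B|$. The *paired lottery* has three steps.

1. Draw $n=\min\{s,\lfloor |B|/2\rfloor\}$ disjoint pairs from $B$ uniformly at random.
2. Select one member of each pair by a fair coin.
3. Fill the other $s-n$ places uniformly from the members of $B$ not yet selected.

By symmetry, every member is selected with probability $s/|B|$. Also $n\ge s/2$.

The *label* of a pair $(i,j)$ is twice the reward of $i$ if the coin chose $i$, and minus twice the reward of $j$ otherwise. It lies in $[-2,2]$ and has mean $\mu_i-\mu_j=x_{ij}^\top\theta$. Given the pairs, the labels are independent because the pairs are disjoint.

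PairSelect keeps $L=\lceil\log_4T\rceil$ data sets, called levels $0,\dots,L-1$. If level $\ell$ holds differences $z_a$ with labels $y_a$, its estimator is
$$M_\ell=\frac4{Q^2}I+\sum_a z_az_a^\top,\qquad \hat\theta_\ell=M_\ell^{-1}\sum_a z_ay_a .$$

#### 3.2.2 Uncertainty Quantification

Let $\Gamma=d\log(1+mTQ^2/d)$. For a finite pool, let $\mathcal D_t$ be the set of all differences $x_{ij}$, and put $q=k^2$. For a convex pool, put $m=1$ and $q=d$. In that case let $\Sigma_t$ be twice the covariance of a uniform point of the pool, and let $\mathcal D_t$ be the set of columns of $\Sigma_t^{1/2}$. We use one of two radii:
$$\alpha_{\rm obl}=2+\sqrt{8\log(2qT^3/\delta)},\qquad \alpha_{\rm ad}=2+2\sqrt{\Gamma+2\log(T^2/\delta)} .$$

**Lemma 1 (Confidence Bounds for Differences).** Run PairSelect with $\alpha=\alpha_{\rm obl}$ in an oblivious environment, or with $\alpha=\alpha_{\rm ad}$ in an adaptive one. With probability at least $1-\delta/T$, at the start of every round $t$,
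$$|z^\top(\hat\theta_\ell-\theta)|\le\alpha\|z\|_{M_\ell^{-1}}\qquad\text{for all }\ell<L\text{ and }z\in\mathcal D_t .$$

The next two definitions are those of [8], applied to one level.

**Definition 2 (Certain Order).** The order $i\succ j$ is *certain* at level $\ell$ if $x_{ij}^\top\hat\theta_\ell>\alpha\|x_{ij}\|_{M_\ell^{-1}}$. A pair is *uncertain* if neither of its orders is certain.

#### 3.2.3 Selection via Divide-and-Conquer

**Definition 3 (Block).** The *blocks* of $B$ at level $\ell$ are the connected components of the graph of uncertain pairs in $B$.

Certain orders are transitive, by the triangle inequality. Hence a candidate outside a block cannot lie between the two ends of an uncertain pair in that block, and so it lies above the whole block or below it. It follows that the blocks are totally ordered by certain orders.

To decide whether a level is ready to split $B$, we compute the information that a lottery on $B$ would add to it:
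$$\iota_\ell(B)=n\binom{|B|}2^{-1}\sum_{\{i,j\}\subseteq B}\|x_{ij}\|^2_{M_\ell^{-1}} .$$

**Algorithm 1: PairSelect.** In each round, let $B$ be the pool and let $s=m$. For $\ell=0,1,\dots,L$:

1. If $\ell=L$ or $\iota_\ell(B)>4^{-\ell}$, run the paired lottery on $(B,s)$. If $\ell<L$, store its labeled pairs at level $\ell$ only. End the round.
2. Otherwise, split $B$ into its blocks at level $\ell$. Starting from the top, select whole blocks for as long as they fit, and reduce $s$ accordingly.
3. If $s=0$, end the round. Otherwise replace $B$ by the first block that did not fit, and reject the blocks below it.

Within a round, neither $s$ nor $|B|-s$ increases. The running time is polynomial in $d$, $k$ and $T$.

On a convex pool, $B$ is always the whole pool. The lottery draws one pair of independent uniform points and selects one by a coin, so $\iota_\ell(B)=\operatorname{tr}(M_\ell^{-1}\Sigma_t)$. Steps 2 and 3 become a single test. If some extreme point $\hat x$ satisfies $(\hat x-x)^\top\hat\theta_\ell>3d\alpha2^{-\ell}$ for every other extreme point $x$, select $\hat x$ and end the round. Otherwise move to the next level. We make no claim about running time in this case.

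### 3.3 Regret Analysis

Let $E$ be the event in Lemma 1. On $E$, every certain order is a strict order of merits. The candidates selected outright are then better than those in the lottery, who are better than those rejected. So the announcement is fair, and only the lottery can cause regret.

**Lemma 2 (Regret of a Lottery).** In the quota problem, on $E$, a round whose lottery takes place at level $\ell$ has
$$r_t\le8\alpha(k-m)\sqrt m\,2^{-\ell}.$$

*Proof Sketch.* A path of uncertain pairs joins the best and worst members of the block. We compare each vertex of the path with the centroid of the parent block. This bounds the length of the path in terms of the parent's information, which is at most $4^{-(\ell-1)}$. ∎

Call a lottery at level $\ell<L$ *wide* if some pair in $B$ has $\|x_{ij}\|_{M_\ell^{-1}}>1$. If $Q=1$, no lottery is wide.

**Lemma 3 (Number of Lotteries).** At each level $\ell<L$, the expected number of lotteries that are not wide is at most $8\cdot4^\ell\Gamma$. For finite pools, the expected number of wide ones is at most $5k\Gamma/2$.

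**Theorem 1.** In either setting of Lemma 1, PairSelect is $\delta$-fair for the quota problem. For $Q=1$,
$$R_T\le64\,\alpha\,(k-m)\sqrt{m\Gamma T}+2\bar m .$$
For $Q>1$, the same bound holds with the additional term $5\bar mkL\Gamma$.

*Proof Sketch.* The regret of a lottery halves from one level to the next, while the bound on the number of lotteries quadruples. Since there are only $T$ rounds, the dominant level has $4^\ell\approx T/\Gamma$. ∎

**Corollary 1.** For the free-size problem, $\delta$-fair learners achieve regret $\tilde O(k^{3/2}\sqrt{dT})$ against oblivious environments and $\tilde O(k^{3/2}d\sqrt T)$ against adaptive ones. For the group problem, one achieves $\tilde O(k^{3/2}\sqrt{dT})$ against oblivious environments.

**Theorem 2.** In either setting of Lemma 1, PairSelect is $\delta$-fair on convex pools. If the gap is at least $\Delta$, then, without knowledge of $\Delta$,
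$$R_T\le4000\,d^2\alpha^2\Gamma/\Delta^2+2 .$$

*Remark 1.* We have $\alpha_{\rm obl}=\tilde O(1)$, $\alpha_{\rm ad}=\tilde O(\sqrt d)$ and $\Gamma=\tilde O(d)$. These give all the upper bounds in Table 1.

*Remark 2.* Theorem 2 holds for pools of any shape. For well-rounded pools, where $\lambda$ is of order $1/d$, the bound of [10] can be smaller than this worst-case rate.

## 4 Lower Bounds

The following results hold with $c_t=0$ and rewards in $\{-1,1\}$. In both theorems $d\ge2$ and $\delta\le1/16$, the horizon is arbitrary, and $c,C>0$ are universal constants. In every case, the stated regret occurs in some *oblivious* environment. The cases differ in the environments against which the learner must be fair.

### 4.1 Finite Pools

For quotas, put $D=m(k-m)$ and $N=m$. For free size, put $D=\lfloor k^2/4\rfloor$ and $N=k$.

**Theorem 3.**

(a) In the quota and free-size problems, every learner that is $\delta$-fair against oblivious environments has worst-case regret at least $cD\min\{T/k,\ \sqrt{dT\log(1/\delta)/N}\}$.

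(b) If it is $\delta$-fair against adaptive environments, its worst-case regret is at least $cD\min\{T/k,\ d\sqrt{T/N}\}$.

(c) In the group problem with $\delta\le1/(16k^2)$, every learner that is $\delta$-fair against oblivious environments has worst-case regret at least $c\min\{T,\ k^{3/2}\sqrt{dT}\}$.

*Proof Sketch.* The candidates form a ladder that climbs in a known direction and zigzags in an unknown one. Until the unknown component is shown to be small, neighbors must have equal chances, and therefore so must all candidates. For (b), the zigzag direction is random. An adaptive environment can align it with the hidden parameter without changing its distribution as seen by the learner. The learner must therefore treat an ordinary random direction as if it might be the worst one. ∎

### 4.2 Convex Pools

**Theorem 4.** Let $\Delta\le1/32$, and take the worst case over environments with gap at least $\Delta$.

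(a) Every learner that is $\delta$-fair against oblivious environments has regret at least $c\min\{T,\ d^3\log(1/\delta)/\Delta^2\}$.

(b) If it is $\delta$-fair against adaptive environments and $d\ge C\log(1/\Delta)$, its regret is at least $c\min\{T,\ d^4/\Delta^2\}$.

For smaller $d$, part (a) is already within a logarithmic factor of the rate in (b).

*Proof Sketch.* The pool is a simplex in which only one vertex carries useful information. Fairness forces uniform sampling. A uniform point puts weight about $1/d$ on that vertex, which slows learning by a factor of $d^2$. ∎

*Remark 3.* Without fairness, and with $m=1$ and $c_t=0$, regret $\tilde O(\sqrt{dT})$ is achievable against oblivious environments [3], and $\tilde O(\sqrt{kdT})$ against adaptive ones [4]. Fairness thus costs a factor of order $k$ in the first case, even in two dimensions. In the second, it costs a factor of order $\sqrt d$, even with two candidates.

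## 5 Conclusion

Partitioning by certain pairwise orders gives meritocratically fair learners whose regret is optimal, up to logarithmic factors, in the linear problems of [9, 10]. The lower bounds also show that protecting against candidates who react to past rewards has a polynomial cost in the dimension, even when no candidate does react.

We have not determined the logarithmic factors or the adaptive rate for the group problem. The rate for environments that see selections but not rewards also remains open. It lies between the two columns of Table 1.

## A Preliminaries

We use three published results.

**Fact 1 ([1], Theorem 2).** Consider ridge regression with regularizer $\gamma I$, predictable covariates, conditionally $R$-sub-Gaussian noise and $\|\theta\|\le Q$. With probability at least $1-\delta'$, at all times,
$$\|\hat\theta-\theta\|_M\le R\sqrt{\log\frac{\det M}{\det\gamma I}+2\log\frac1{\delta'}}+\sqrt\gamma\,Q .$$

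**Fact 2 ([11], Theorem 4.1).** Suppose that the uniform distribution on a convex body in $\mathbb R^d$ has mean $\bar x$ and covariance $S$. Then every point $x$ of the body satisfies $\|x-\bar x\|_{S^{-1}}\le\sqrt{d(d+2)}$.

**Fact 3 ([17]).** Any distribution $\nu$ on $\{\pm1\}^p$ can be coupled with the uniform distribution $U$ so that the expected Hamming distance is at most $\sqrt{p\,\mathrm{KL}(\nu\|U)/2}$.

We also need two elementary bounds. For $\pm1$-valued variables with means $\mu,\mu'\in[-\frac12,\frac12]$,
$$\mathrm{KL}\le\chi^2=\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2. \tag{1}$$
Next, data processing gives $P(F)\log(1/P'(F))\le\mathrm{KL}(P\|P')+\log2$ for any event $F$. Hence, for $\delta\le1/16$,
$$P'(F)\le\delta\ \text{ and }\ \mathrm{KL}(P\|P')\le\tfrac18\log\tfrac1\delta\quad\Longrightarrow\quad P(F)\le\tfrac38 . \tag{2}$$

## B Proof of the Confidence Bounds: Lemma 1

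Fix a level $\ell$, drop its index, and put $\gamma=4/Q^2$. The level holds at most $mT$ vectors, each of norm at most $2$. The AM–GM inequality applied to the eigenvalues of $M$ gives
$$\log\frac{\det M}{\det\gamma I}\le\Gamma. \tag{3}$$

**Adaptive environments.** Reveal the pairs of a lottery first and then its labels one at a time. Each error $\varepsilon_a=y_a-z_a^\top\theta$ is conditionally centered and confined to an interval of length $4$, so it is $2$-sub-Gaussian. Fact 1 with $\delta'=\delta/T^2$, together with (3), gives $\|\hat\theta-\theta\|_M\le\alpha_{\rm ad}$ at all times. The Cauchy–Schwarz inequality and a union bound over the $L\le T$ levels finish this case.

**Oblivious environments.** For each round and each level, prepare two independent random objects. The first is a seed for drawing the pairs. The second contains the lottery's other coins and a copy of the round's rewards. A round uses the objects of the level at which it ends. This construction does not change the law of the run.

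Let $\mathcal G$ be generated by all objects of levels below $\ell$ and by the pair seeds of level $\ell$. The steps of Algorithm 1 at lower levels use only data stored at lower levels. Step 1 at level $\ell$ also uses $M_\ell$, but none of the labels stored there. By induction on the round, the rounds stored at level $\ell$ and their pairs are therefore $\mathcal G$-measurable.

Given $\mathcal G$, the design at any fixed round is deterministic, and the errors are independent, centered and $2$-sub-Gaussian. For a fixed $z$,
$$z^\top(\hat\theta-\theta)=\sum_a(z^\top M^{-1}z_a)\varepsilon_a-\gamma z^\top M^{-1}\theta .$$
The last term has absolute value at most $\sqrt\gamma Q\|z\|_{M^{-1}}=2\|z\|_{M^{-1}}$. The squared coefficients in the sum add up to at most $\|z\|^2_{M^{-1}}$. So the claimed bound fails with probability at most
$$2\exp\big(-(\alpha_{\rm obl}-2)^2/8\big)=\delta/(qT^3).$$
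The sets $\mathcal D_t$ are deterministic, and there are at most $qT^2$ triples $(t,\ell,z)$. A union bound completes the proof. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 2

Every round has $r_t\le2\bar m$, which settles $\ell=0$.

For $\ell\ge1$, suppose that the lottery fills $s'$ places from a block $B'$ of size $b'$. Let its parent at level $\ell-1$ be $B$, with size $b$, with $s$ places and with centroid $\bar x$. All norms below are taken with respect to $M_{\ell-1}^{-1}$.

The parent was split, so $\iota:=\iota_{\ell-1}(B)\le4^{-(\ell-1)}$. Using the identity $\sum_{\{i,j\}\subseteq B}\|x_{ij}\|^2=b\sum_{i\in B}\|x_i-\bar x\|^2$ and the bound $n\ge s/2$, we get
$$\sum_{i\in B}\|x_i-\bar x\|^2=\frac{(b-1)\iota}{2n}\le\frac{b\iota}s .$$

On $E$, an uncertain pair satisfies
$$|\mu_i-\mu_j|\le2\alpha\|x_{ij}\|\le2\alpha\big(\|x_i-\bar x\|+\|x_j-\bar x\|\big).$$
Sum this along a simple path of uncertain pairs from the best to the worst member of $B'$. The range $W$ of the merits in $B'$ then satisfies
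$$W\le4\alpha\sum_{i\in B'}\|x_i-\bar x\|\le4\alpha\sqrt{b'b\,\iota/s}.$$

On $E$, an optimal selection consists of the candidates selected outright and a set $S$ of the $s'$ best members of $B'$. Hence
$$r_t=\frac1{b'}\sum_{i\in S,\ j\in B'\setminus S}(\mu_i-\mu_j)\le\frac{s'(b'-s')}{b'}\,W .$$
The quantity $s(b-s)/b=(1/s+1/(b-s))^{-1}$ increases with both $s$ and $b-s$, so $s'(b'-s')/b'\le s(b-s)/b$. Therefore
$$r_t^2\le16\alpha^2\iota\cdot s'(b'-s')\cdot\frac{s'(b'-s')}{b'}\cdot\frac bs\le16\alpha^2\iota\,s'(b'-s')(b-s)\le16\alpha^2\iota\,m(k-m)^2 .$$
Substituting the bound on $\iota$ proves the lemma. ∎

### C.2 Proof of Lemma 3

Condition on everything that precedes the drawing of pairs in a lottery at level $\ell$. Let $X_a=\|z_a\|^2_{M_\ell^{-1}}$ and $X=\sum_{a\le n}X_a$. Then $\mathbb EX=\iota:=\iota_\ell(B)>4^{-\ell}$. For positive semidefinite $A$ we have $\det(I+A)\ge1+\operatorname{tr}A$. So the lottery increases $\log\det M_\ell$ by at least $\log(1+X)\ge X/(1+X)$.

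Suppose that the lottery is not wide, so that $X_a\le1$. If $n\ge2$, then $b=|B|\ge4$. Two given disjoint pairs occupy two given positions in the draw with probability $\binom b2^{-1}\binom{b-2}2^{-1}\le6\binom b2^{-2}$. Thus $\mathbb E[X_aX_{a'}]\le6\,\mathbb EX_a\,\mathbb EX_{a'}$ for $a\ne a'$. For every $n$ it follows that $\mathbb EX^2\le\iota+6\iota^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb E[X(1+X)]}\ge\frac\iota{2+6\iota}\ge\frac{4^{-\ell}}8 .$$

Suppose instead that $\|x_{ij}\|_{M_\ell^{-1}}>1$ for some $i,j\in B$. Every other member is at distance more than $1/2$ from $i$ or from $j$. So at least $b-1$ pairs have squared norm above $1/4$. The first pair drawn is one of them with probability at least $2/b$, which gives $\mathbb E[X/(1+X)]\ge2/(5k)$.

By (3), the total increase of $\log\det M_\ell$ is at most $\Gamma$. Taking expectations gives both counts. ∎

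### C.3 Proofs of Theorem 1 and Corollary 1

Fairness on $E$ was shown in Section 3.3. The complement of $E$ contributes at most $2\bar mT\cdot\delta/T\le2\bar m$ to the regret. By Lemma 3, wide lotteries contribute at most $5\bar mkL\Gamma$, and there are none if $Q=1$.

For the other lotteries, let $\ell_t$ be the level and put $\tau=4\sqrt{\Gamma/T}$. Since $\Gamma\ge\log2$, we have $2^{-L}\le\tau$. Lemma 3 gives
$$\mathbb E\sum_t2^{-\ell_t}\le\tau T+\sum_{\ell:\,2^\ell<1/\tau}8\cdot2^\ell\Gamma\le\tau T+\frac{16\Gamma}\tau=8\sqrt{\Gamma T}.$$
Theorem 1 now follows from Lemma 2.

For the free-size problem, add $k$ dummy candidates with zero features and zero rewards, and select $k$ of the $2k$ candidates. The best such selection has merit $\sum_i\max\{\mu_i,0\}$. So both regret and fairness carry over from Theorem 1.

For the group problem, place the features of candidate $i$ in the $i$-th of $k$ coordinate blocks of $\mathbb R^{dk}$. Theorem 1 with $m=1$ and $Q=\sqrt k$ gives $\tilde O(k^{3/2}\sqrt{dT}+dk^2)$. If $T\ge dk$, the first term dominates. Otherwise $R_T\le2T\le2\sqrt{dkT}$. ∎

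### C.4 Proof of Theorem 2

Work on $E$, and suppose that the test is run at level $\ell$. Summing the squared bounds of Lemma 1 over the columns of $\Sigma_t^{1/2}$ gives
$$\|\hat\theta_\ell-\theta\|^2_{\Sigma_t}\le\alpha^2\operatorname{tr}(M_\ell^{-1}\Sigma_t)\le\alpha^24^{-\ell}.$$
By Fact 2, any two points of the pool satisfy $\|x-x'\|_{\Sigma_t^{-1}}\le\sqrt2(d+1)\le3d$. Hence
$$|(x-x')^\top(\hat\theta_\ell-\theta)|\le3d\alpha2^{-\ell}. \tag{4}$$
A point that passes the test therefore beats every other extreme point, and so it is the unique maximizer. A point mass on the unique maximizer is fair, and so is the uniform distribution. This proves fairness.

By (4), the best point passes the test whenever $\Delta>6d\alpha2^{-\ell}$. So lotteries occur only at levels with $2^\ell\le A:=12d\alpha/\Delta$. By Lemma 3, the expected number of lotteries at such levels below $L$ is at most $\frac{32}3A^2\Gamma$. Lotteries at level $L$ occur only if $T\le4^L\le A^2$, so there are at most $A^2$ of them.

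Since $\Gamma\ge\log 2$, the total is at most $13A^2\Gamma$. Each lottery costs at most $2$, and the complement of $E$ contributes at most $2$. ∎

## D Proofs of the Lower Bounds

Let $p=d-1$, and let $e_0,\dots,e_p$ be the standard basis. Every parameter below has the form
$$\theta_\phi=\tfrac12e_0+\phi,\qquad\phi\perp e_0,\qquad\|\phi\|\le h\le\tfrac12 .$$
Every pool is built from a unit vector $u\perp e_0$, and we write $\rho=u^\top\phi/h\in[-1,1]$. Rewards are $\pm1$. All merits will lie in $[-\frac12,\frac12]$, so (1) applies. By the chain rule, the divergence between two runs is at most the expected sum of the divergences of the observed rewards.

### D.1 Planting a Direction

The adaptive bounds use the following *reference experiment*. Draw $\xi,v_1,v_2,\dots$ independently and uniformly from $\{\pm1\}^p$. Set $\phi=h\xi/\sqrt p$, and build the pool of round $t$ from $u_t=v_t/\sqrt p$. Then $\rho_t=v_t^\top\xi/p$ and $\mathbb E\rho_t^2=1/p$. This experiment is a mixture of oblivious environments.

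Let $H_t$ consist of the directions, selections and rewards before round $t$. Let $P_\xi$ be its law given $\xi$, and let $P_0$ be its law when $\phi=0$ and the directions are drawn in the same way. The mutual information satisfies $I(\xi;H_t)\le\mathbb E_\xi\mathrm{KL}(P_\xi\|P_0)$.

**Lemma 4.** Suppose that the learner is $\delta$-fair against adaptive environments and that $I(\xi;H_t)\le p/512$. Consider a property of the announcement in round $t$ that holds whenever the announcement is fair and $\rho_t\ge1/2$. In the reference experiment, this property holds with probability at least $7/8-\delta$. The same is true with $\rho_t\le-1/2$ in place of $\rho_t\ge1/2$.

*Proof.* Let $Z$ denote the learner's past coins. The likelihood of $(H_t,Z)$ depends on $\xi$ only through the rewards, so $\xi$ and $Z$ are independent given $H_t$. For each value of $H_t$, use Fact 3 to couple the posterior of $\xi$ with a uniform vector $v$.

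For each $\xi$, define an adaptive environment as follows. It follows the reference experiment before round $t$. It then draws $v_t$ from the conditional law of $v$ given $\xi$ under the coupling for $H_t$.

Average these environments over $\xi$. Given $(H_t,Z)$, the vector $v_t$ is uniform. So the announcement in round $t$ has the same law as in the reference experiment.

By Jensen's inequality, the expected Hamming distance between $v_t$ and $\xi$ is at most $\sqrt{p\,I(\xi;H_t)/2}\le p/32$. With probability at least $7/8$, this distance is at most $p/4$, which means that $\rho_t\ge1/2$. The announcement is fair with probability at least $1-\delta$. This proves the first claim. For the second, use $-v_t$. ∎

### D.2 Proof of Theorem 3

For $h\le1/k$, the *ladder* in direction $u$ has features and merits
$$x_i=\frac h2\Big(i-\frac{k+1}2\Big)e_0+\frac{(-1)^i}2u,\qquad\mu_i=\frac h4\Big(i-\frac{k+1}2+2(-1)^i\rho\Big),$$
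for $i=1,\dots,k$. The features lie in the unit ball, and $|\mu_i|\le h(k+3)/8<1/2$. By (1), the divergence in either direction between a reward under $\theta_\phi$ and under $\theta_0$ is at most $h^2\rho^2/3$.

Say that $\pi$ has *pattern $+$* if $(-1)^{i+1}(\pi_{i+1}-\pi_i)\ge0$ for all $i<k$. Say that it has *pattern $-$* if all the reverse inequalities hold. A vector with both patterns is constant.

**Lemma 5.** A fair announcement has pattern $+$ if $\rho\ge1/2$, and pattern $-$ if $\rho\le-1/2$. If $|\rho|\le1/8$ and $\pi$ is constant, then $r_t\ge hD/16$.

*Proof.* The first claim follows from
$$\mu_{i+1}-\mu_i=\frac h4\big(1+4(-1)^{i+1}\rho\big).$$
If $|\rho|\le1/8$, each of these increments is at least $h/8$. For quotas, this gives
$$r_t=\frac1k\sum_{j\le k-m<i}(\mu_i-\mu_j)\ge\frac1k\cdot m(k-m)\cdot\frac k2\cdot\frac h8=\frac{hD}{16}.$$
For free size, $r_t$ is a convex combination of $\sum_i\max\{\mu_i,0\}$ and $\sum_i\max\{-\mu_i,0\}$. Whenever $i\ne(k+1)/2$, the merit $\mu_i$ has the same sign as at $\rho=0$ and at least half the magnitude. So both sums are at least
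$$\frac h8\sum_i\max\Big\{i-\frac{k+1}2,\,0\Big\}=\frac h{16}\Big\lfloor\frac{k^2}4\Big\rfloor .\qquad∎$$

**Part (a).** Use $J=\min\{p,T\}$ phases of length $n=\lfloor T/J\rfloor$. They cover at least $T/2$ rounds, and any later rounds are arbitrary. Phase $j$ presents the ladder in direction $e_j$, with
$$h=\min\Big\{\frac1k,\ \sqrt{\frac{\log(1/\delta)}{3nN}}\Big\}.$$

The true parameter is $\theta_0$. Compare it with $\phi=\pm he_j$, which changes no merit before phase $j$. At most $N$ rewards are observed per round, so the divergence up to the end of the phase is at most $nNh^2/3\le\frac18\log(1/\delta)$.

Under $\phi=he_j$, pattern $+$ fails somewhere in the phase with probability at most $\delta$. By (2), it does so under $\theta_0$ with probability at most $3/8$. The same holds for pattern $-$. Hence, with probability at least $1/4$, all announcements in the phase are constant. Lemma 5 gives $R_T\ge hDT/128$.

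If $J=T$, then $n=1$ and $h=1/k$. Otherwise $n\le2T/d$. Both cases give the claim.

**Part (b).** For $d\le512$, this follows from (a) with a smaller constant. Otherwise, run the reference experiment with ladders and
$$h=\min\Big\{\frac1k,\ \frac p{16\sqrt{NT}}\Big\}.$$
For every $t$ we have $I(\xi;H_t)\le NTh^2/(3p)\le p/512$. By Lemmas 4 and 5, the announcement in round $t$ has both patterns with probability at least $1-2(1/8+\delta)\ge5/8$. Chebyshev's inequality gives $P(|\rho_t|>1/8)\le64/p\le1/8$.

So in each round, $r_t\ge hD/16$ with probability at least $1/2$. Some oblivious environment in the mixture therefore has $R_T\ge hDT/32$.

**Part (c).** Use the phases of (a), with $h=\min\{1/k,\sqrt{k/n}\}$. In phase $j$, candidate $i$ has features $\frac h2(i-\frac{k+1}2)e_0+\frac12e_j$. Under the true law $P_0$, every group has parameter $\frac12e_0$, so the merits increase in steps of $h/4$.

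Fix a phase $j$. For $i<k$, let $P_i$ be the law when group $i$ instead has parameter $\frac12e_0+he_j$. This raises $\mu_i$ by $h/2$ during the phase, to a value above $\mu_{i+1}$.

Stop the run at the first nonconstant announcement of the phase, before its selection is drawn, or else at the end of the phase. Let $F_i$ be the event that such an announcement occurs and has $\pi_i<\pi_{i+1}$. Then $P_i(F_i)\le\delta$.

Let $\Lambda=dP_0/dP_i$ on the stopped run. Each completed round of the phase selects $i$ with probability $1/k$. By (1),
$$\mathbb E_i\Lambda^2\le\Big(1+\frac{h^2}{3k}\Big)^n\le2 .$$
The Cauchy–Schwarz inequality gives $P_0(F_i)\le\sqrt{2\delta}$.

Under $P_0$, a fair nonconstant announcement triggers some $F_i$. So all announcements in the phase are constant with probability at least $1-\delta-k\sqrt{2\delta}\ge1/2$. The true merits are those of a ladder with $\rho=0$, so Lemma 5 gives $R_T\ge h(k-1)T/64$. The two cases for $J$ finish the proof as in (a). ∎

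### D.3 Proof of Theorem 4

The next lemma is a deterministic form of the chaining argument in [10].

**Lemma 6.** On a convex pool, a fair announcement can have an atom only at a unique maximizer of merit. A density that is fair for two nonparallel parameters is constant on the interior of the pool.

*Proof.* Suppose that $x$ is an atom and that $x'\ne x$ has at least the same merit. Then every point of the segment between them has at least the mass of $x$, which is impossible.

A fair density is constant on each level set of merit. Every small displacement is the sum of a small vector orthogonal to the first parameter and a small vector orthogonal to the second. So the density is locally constant on the interior, which is connected. ∎

Distinct parameters $\theta_\phi$ are nonparallel, since they share the coordinate $1/2$ along $e_0$.

Put $h=16\Delta$ and $\eta=1/(100\sqrt T)$. Let $w_1,\dots,w_{d-2}$ be an orthonormal basis of $\{e_0,u\}^\perp$. The *simplex* in direction $u$ has the vertices
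$$x^\circ=\tfrac12e_0,\qquad x^u=\big(\tfrac12-\tfrac h4\big)e_0+\tfrac12u,\qquad0,\qquad\eta w_1,\dots,\eta w_{d-2}.$$
The merit of $x^\circ$ is $\frac14$, and that of $x^u$ is $\frac14+\frac h2(\rho-\frac14)$. The other $d-1$ merits have absolute value at most $\eta/2$. This has two consequences.

- If $\rho\le1/8$, then $x^\circ$ is best and the gap is at least $\Delta$. The uniform distribution has regret at least $\frac{d-1}{d+1}(\frac14-\frac\eta2)\ge\frac1{16}$.
- If $\rho\ge1/2$, then $x^u$ is the unique maximizer.

Consider a point with barycentric weight $\beta$ on $x^u$. Its merits under $\theta_\phi$ and $\theta_0$ differ by at most $(\beta h|\rho|+\eta)/2$. By (1), the divergence between its rewards is at most $\frac23(\beta^2h^2\rho^2+\eta^2)$. For a uniform point, $\mathbb E\beta^2=2/((d+1)(d+2))\le2/d^2$. So a round contributes divergence at most
$$\frac{4h^2\rho^2}{3d^2}+\eta^2 \tag{5}$$
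if its announcement is a mixture of the uniform distribution and an atom at $x^\circ$. When $\rho=0$, this bound holds for every announcement.

**Part (a).** Use $p$ phases of length $n=\lceil d^2\log(1/\delta)/(12h^2)\rceil$, truncated at $T$. Phase $j$ presents the simplex in direction $e_j$, and any later rounds repeat the last pool. The true parameter is $\theta_0$, so the gap is at least $\Delta$.

Fix $j$ and compare with $\phi=he_j$. Stop at the first nonuniform announcement of phase $j$, or else at its last announcement. By (5), the divergence of the stopped runs is at most
$$(n-1)\frac{4h^2}{3d^2}+T\eta^2\le\frac19\log\frac1\delta+10^{-4}\le\frac18\log\frac1\delta .$$

By Lemma 6, a nonuniform announcement is unfair for $\theta_0$ or for $\theta_\phi$. Under $\theta_0$, the announcement at which we stop is unfair for $\theta_0$ with probability at most $\delta$. By (2), it is unfair for $\theta_\phi$ with probability at most $3/8$. So the whole phase is uniform with probability at least $1/2$, and $R_T\ge\min\{T,pn\}/32$.

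**Part (b).** Run the reference experiment with simplices for
$$T_0=\min\big\{T,\ \lfloor p^2d^2/(1024h^2)\rfloor\big\}$$
rounds, and then repeat the last pool. Let $G$ be the event that $\rho_t\le1/8$ for all $t\le T_0$. On $G$, the gap is at least $\Delta$. Hoeffding's inequality gives $P(G^c)\le T_0e^{-p/128}$. Since $T_0\le d^4/\Delta^2$ and $d\ge C\log(1/\Delta)$, this is at most $1/16$ when $C$ is large enough.

Let $\tau$ be the first round in which the learner's announcement is not a mixture of the uniform distribution and an atom at $x^\circ$. Define a modified learner that agrees with the original before $\tau$ and announces the uniform distribution from $\tau$ on. It is also $\delta$-fair. By (5), its history through round $T_0$ has mutual information with $\xi$ at most
$$\frac{4T_0h^2}{3pd^2}+10^{-4}\le\frac p{512}.$$
As in the proof of Lemma 4, including the learner's coins does not increase this information.

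We first show that $\tau\le T_0$ is unlikely. Suppose that it occurs, that $G$ holds, and that the original announcement in round $\tau$ is fair. By Lemma 6, its only possible atom is $x^\circ$, so its density is not constant on the interior. By Lemma 6 again, $\xi$ is the only sign vector for which this density is fair. Thus $\xi$ can be recovered from the modified learner's history and coins. By Fano's inequality, this has probability at most
$$\frac{p/512+\log2}{p\log2}\le\frac1{16}.$$
Therefore $P(G\text{ and }\tau>T_0)\ge1-\frac1{16}-\delta-\frac1{16}\ge\frac{13}{16}$.

Now apply Lemma 4 to the modified learner and to the property of having no atom at $x^\circ$. For each $t\le T_0$, its announcement is uniform with probability at least $13/16$. So, with probability at least $5/8$, the event $G$ holds and the original learner is uniform in round $t$. This gives
$$\mathbb E\Big[\mathbf 1_G\sum_tr_t\Big]\ge\frac{5T_0}{128}.$$
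The event $G$ depends only on $\xi$ and the directions. Hence some fixed choice of them, with gap at least $\Delta$, has $R_T\ge5T_0/128$. ∎
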